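# Sharp Input Gain Margins of Heuristic Dynamic Programming for Linear Systems and, Locally, for Analytic Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper asks how well the input coupling of a discrete-time plant $x_{k+1}=f(x_k)+g(x_k)u_k$ must be known for Heuristic Dynamic Programming (HDP) to converge. HDP (Werbos, 1992) is a form of value iteration in which a critic stores the value function and an actor stores the control.

(Al-Tamimi et al., 2009) studied its convergence and emphasized a benefit of using two networks. The next state is measured, so $f$ is never needed, and $g$ enters in one place only, the gradient that tunes the actor. In practice that gradient contains a model $\hat g$. The critic then evaluates the true plant, while the actor is steered by a wrong one. The actor no longer minimizes the critic's target, and the monotonicity behind the usual convergence proofs is lost.

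For exact minimization, convergence of value iteration is known in great generality (Bertsekas, 2017). (Heydari, 2016) allows errors that are a fraction of the stage cost and confines the iterates between two optimal value sequences, which does not make them converge. For the linear quadratic regulator (LQR), robustness to sufficiently small errors was proved by (Pang & Jiang, 2021) for policy iteration and by (Song et al., 2024) for value and policy iteration with estimated system matrices. (Rodríguez et al., 2026) give explicit plant-dependent constants for inexact policy iteration. (Na & Lee, 2027) treat an actor that takes one gradient step per iteration, with the correct model. Training a controller through a crude plant Jacobian goes back at least to (Saerens & Soquet, 1991). We know of no earlier result that identifies the model errors which HDP tolerates on all plants.

Such plant-independent margins are classical in continuous time. With unit control weight, an LQR loop tolerates an input gain $\Gamma$ whose symmetric part exceeds $I/2$ (Kalman, 1964), (Safonov & Athans, 1977). The margins of a fixed discrete-time LQR gain depend on the plant (Shaked, 1986) and can be arbitrarily small.

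There is also a link with economics. If $\hat g=\beta g$, the actor solves the first order condition for the stage cost plus $\beta$ times the future cost. This is backward induction with present bias (Phelps & Pollak, 1968), for which multiple equilibria and numerical nonconvergence are well documented (Krusell & Smith, 2003), (Maliar & Maliar, 2016). (Judd, 2004) used an implicit function theorem in a Banach space to study a growth model with $\beta$ close to one.

We assume a positive definite quadratic part of the state cost, a stabilizable linearization, and $g(0)=\hat g(0)\Gamma$ for a square matrix $\Gamma$. With the control weight normalized to $I$ and the critic started at zero, we prove the following.

- HDP converges for all linear plants with quadratic cost if and only if $\Gamma+\Gamma^T\ge I$. It therefore has, in discrete time, the margin of the continuous-time regulator.
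- For analytic nonlinear problems a finite upper margin appears. HDP converges near the origin for all such problems if $\Gamma$ lies in the conic sector $[\tfrac12,\,1+\gamma]$, where $2\gamma=e^{1+1/(2\gamma)}$ and $1+\gamma\approx2.7956$. Neither end can be moved, and for symmetric $\Gamma$ the condition is necessary as well. This is the main result. Convergence is uniform on a complex neighborhood of the origin, and in the counterexamples a Taylor coefficient of the critic fails to converge or the actor equation cannot be solved.
- For polynomial networks fitted by least squares on a small training set, and $\Gamma=cI$, we find the exact upper margin for stability of the iteration at each critic degree. It is about $9.86$ for degree four and $5.85$ for degree six, and it decreases to $1+\gamma$. A richer critic thus needs a better input model.

The linear proof uses the part metric of (Thompson, 1963). Contraction of Riccati maps in invariant metrics is due to (Bougerol, 1993), and related matrix equations are treated in (Lee & Lim, 2008). The new ingredients are the identity (12), which splits the mismatched update into an increasing and a decreasing part, and the tensor inequality (18), which controls all Taylor degrees in all dimensions at once.

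Section two states the problem and Section three the algorithm. Section four contains the convergence theorems and their converses. Section five treats polynomial networks, and Section six gives two examples.

## 2. The control problem and the input model

Consider the system and cost

$$x_{k+1}=f(x_k)+g(x_k)u_k,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$

$$\sum_{k\ge0}\big(Q(x_k)+u_k^TRu_k\big),\qquad R>0 .\tag{2}$$

The designer has a model $\hat g(x)$ of $g(x)$. We call the data $(f,g,\hat g,Q)$ a plant.

**Assumption 1.** The functions $f,g,\hat g,Q$ are real analytic near $0$, with $f(0)=0$ and $Q(x)=x^TQ_0x+O(|x|^3)$, $Q_0>0$. With $A=f'(0)$, $B=g(0)$ and $F=\hat g(0)$, the pair $(A,B)$ is stabilizable and

$$B=F\Gamma\tag{3}$$

for a real $m\times m$ matrix $\Gamma$, called the gain error.

No relation between $g$ and $\hat g$ is required away from the origin. The substitution $u\mapsto R^{1/2}u$ replaces $R$ by $I$ and $\Gamma$ by $R^{1/2}\Gamma R^{-1/2}$, so **we take $R=I$ throughout**. We write $\Delta=\Gamma-I$.

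**Definition 1.** Conic sector: $\Gamma$ lies in the sector $[a,b]$ if $\|\Gamma-\frac{a+b}2I\|\le\frac{b-a}2$ in the spectral norm. Equivalently,

$$(\Gamma^Tr-ar)^T(br-\Gamma^Tr)\ge0\qquad\forall r\in\mathbb R^m.\tag{4}$$

This implies $aI\le\frac12(\Gamma+\Gamma^T)\le bI$. For symmetric $\Gamma$ the two conditions coincide.

Let $\gamma$ be the unique positive root of

$$2\gamma=\exp\Big(1+\frac1{2\gamma}\Big).\tag{5}$$

Substitution shows that $7/4<\gamma<9/5$, and numerically $\gamma\approx1.7956$. The function $(\gamma t-1)e^{-t/2}$ has its maximum at $t=2+1/\gamma$, and by (5) this maximum equals $1$. Hence $(\gamma t-1)^2\le e^t$ for $t\ge0$, and

$$\varphi(t):=\frac{e^t-1}{t}\ \ge\ \max\Big\{1+\frac t2,\ \gamma^2t-2\gamma\Big\},\qquad t\ge0,\tag{6}$$

where $\varphi(0)=1$.

## 3. The HDP algorithm with an inexact input model

### 3.1 The algorithm

In equation (34) of (Al-Tamimi et al., 2009), the actor is driven by the signal $2u+g(x_k)^T\nabla V_i(x_{k+1})$, with $x_{k+1}$ supplied by the plant. We replace the explicit factor $g$ by $\hat g$ and take the actor to be a rest point of this tuning. Starting from $V_0=0$, the algorithm is

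$$2u_i(x)+\hat g(x)^T\nabla V_i\big(f(x)+g(x)u_i(x)\big)=0,\tag{7}$$

$$V_{i+1}(x)=Q(x)+u_i(x)^Tu_i(x)+V_i\big(f(x)+g(x)u_i(x)\big).\tag{8}$$

Suppose $V_i$ is analytic near $0$ and $V_i(x)=x^TP_ix+O(|x|^3)$. If $I+F^TP_iB$ is invertible, the implicit function theorem gives a unique analytic solution of (7) near $0$ with $u_i(0)=0$. Then $V_{i+1}$ has the same form as $V_i$. We always use this solution.

**Definition 2.** Local convergence: HDP converges locally if every $I+F^TP_iB$ is invertible, and there is a neighborhood of $0$ in $\mathbb C^n$ on which all $V_i$ and $u_i$ are holomorphic and converge uniformly.

Local convergence gives uniform convergence of every derivative on a fixed real neighborhood of the origin. In particular, every Taylor coefficient converges.

### 3.2 The special case of linear systems

If $f=Ax$, $g=B$, $\hat g=F$ and $Q=x^TQ_0x$, then $V_i=x^TP_ix$ and $u_i=K_ix$, where

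$$K_i=-F^TP_i(A+BK_i),\tag{9}$$

$$P_{i+1}=Q_0+K_i^TK_i+(A+BK_i)^TP_i(A+BK_i)=:\mathcal R(P_i),\qquad P_0=0.\tag{10}$$

For a nonlinear plant, (9) and (10) govern the linear part of $u_i$ and the quadratic part of $V_i$. Eliminating $K_i$ gives $\mathcal R(P)=Q_0+A^TH(P)A$ with

$$H(P)=(I+PFB^T)^{-1}(P+PFF^TP)(I+BF^TP)^{-1}.$$

For $\Gamma=I$ this is the Riccati map. For other $\Gamma$ it need not preserve the order of matrices.

The counterexamples below use the following reduction. Let $\xi$ be a unit vector, let $c=\xi^T\Gamma\xi$, and take constant couplings $\hat g=b\xi^T$ and $g=b\xi^T\Gamma$ with $b\in\mathbb R^n$. By (7), $u_i=\xi v$ for a scalar $v$. Then $gu_i=cbv$ and $u_i^Tu_i=v^2$. So the iteration is that of a single-input plant with model $b$ and scalar gain error $c$.

## 4. Convergence of the HDP algorithm

### 4.1 Linear systems

The relevant condition is

$$\Lambda:=\Gamma+\Gamma^T-I\ge0 .\tag{11}$$

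**Lemma 1.** Assume (11). For $P\ge0$, the eigenvalues of $I+F^TPB$ have real part at least $1$. For $P>0$, with $C=F\Delta F^T$,

$$H(P)^{-1}=P^{-1}+F\Lambda F^T+C\,(P^{-1}+FF^T)^{-1}C^T .\tag{12}$$

In particular $H(P)\le P$.

*Proof:* Put $\Sigma=F^TPF$. The matrix $F^TPB=\Sigma\Gamma$ has the same eigenvalues as $\Sigma^{1/2}\Gamma\Sigma^{1/2}$, whose symmetric part is nonnegative. This proves the first claim.

Let $X=P^{-1}$ and $Y=X+FF^T$. Then $H(P)=(X+FB^T)^{-1}Y(X+BF^T)^{-1}$ and $X+BF^T=Y+C$. Therefore

$$H(P)^{-1}=(Y+C)Y^{-1}(Y+C^T)=Y+C+C^T+CY^{-1}C^T.$$

Since $FF^T+C+C^T=F\Lambda F^T$, this is (12). ■

For $P,P'>0$, let $\varrho(P,P')$ be the least $t\ge0$ such that $P\le(1+t)P'$ and $P'\le(1+t)P$. Thompson's metric is $\log(1+\varrho)$.

**Lemma 2.** Assume (11), and let $(A,B)$ be stabilizable.

a) There is a matrix $\bar P$ with $Q_0\le P_i\le\bar P$ for all $i\ge1$.

b) If $P,P'>0$, and $A^TPA$ and $A^TP'A$ are both at most $\lambda Q_0$, then

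$$\varrho\big(\mathcal R(P),\mathcal R(P')\big)\le\frac{\lambda}{1+\lambda}\,\varrho(P,P').\tag{13}$$

*Proof:* a) The lower bound is clear from (10). For $P\ge Q_0$, (12) gives $H(P)^{-1}\ge P^{-1}+G$, where

$$G=F\Lambda F^T+C(Q_0^{-1}+FF^T)^{-1}C^T .$$

Suppose $Gx=0$ and put $\xi=F^Tx$. Then $\xi^T\Lambda\xi=0$ and $C^Tx=0$, so $\xi^T\Delta\xi=x^TCx=0$. Since $\Lambda=I+\Delta+\Delta^T$, it follows that $\xi=0$. Thus the range of $G$ contains those of $F$ and $B$, and $(A,G^{1/2})$ is stabilizable.

For a stabilizable pair and $Q_0>0$, the Riccati equation $\bar P=Q_0+A^T(\bar P^{-1}+G)^{-1}A$ has a solution $\bar P\ge Q_0$ (Lancaster & Rodman, 1995). Its right side is increasing in $\bar P$, and $P_1=Q_0$. Induction gives $P_i\le\bar P$.

b) Let $t=\varrho(P,P')$. The pair of inequalities $P\le(1+t)P'$, $P'\le(1+t)P$ is preserved by inversion, by congruence, by adding a fixed nonnegative matrix, and by adding two such pairs. Hence (12) gives $H(P)\le(1+t)H(P')$.

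The matrix $N=A^TH(P')A$ is at most $\lambda Q_0$, so $N\le\frac\lambda{1+\lambda}(Q_0+N)$. Therefore

$$\mathcal R(P)\le\mathcal R(P')+tN\le\Big(1+\frac{\lambda t}{1+\lambda}\Big)\mathcal R(P').$$

Exchanging $P$ and $P'$ completes the proof. ■

**Theorem 1.** Consider linear plants with quadratic cost that satisfy Assumption 1, with a given gain error $\Gamma$.

a) If (11) holds, then for every such plant $P_i$ and $K_i$ converge geometrically. The limit $P_\infty$ is the only positive definite fixed point of $\mathcal R$. The gain $K_\infty$ stabilizes the true plant, and $x^TP_\infty x$ is its cost.

b) If (11) fails, there is such a plant, with $A$ stable, for which either (9) has no solution at some step or $P_i$ does not converge.

*Proof:* a) By Lemma 2, $\varrho(P_{i+1},P_i)$ decays geometrically. Since $\|P_{i+1}-P_i\|\le\varrho(P_{i+1},P_i)\|\bar P\|$, the sequence converges geometrically to a fixed point. By Lemma 1, $K_i$ depends smoothly on $P_i$, so it converges geometrically too. Applying (13) to two fixed points gives uniqueness. In the limit, (10) is a Lyapunov equation with $Q_0>0$, which gives the last two claims.

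b) Choose a unit vector $\xi$ with $c=\xi^T\Gamma\xi<1/2$ and use the reduction of Section 3.2. If $c<0$, take $n=1$, $A=1/2$, $b=1$ and $Q_0=-1/c$. Then (9) has no solution for $i=1$. If $c=0$, take $Q_0=4$ instead. Then $P_{i+1}=4+(P_i+P_i^2)/4\ge P_i+1$.

Now let $0<c<1/2$. For a single input, direct substitution gives

$$H(P)=P-\kappa(b^TPb)\,Pbb^TP,\qquad\kappa(s)=\frac{2c-1+c^2s}{(1+cs)^2}.\tag{14}$$

We construct a plant whose even and odd iterates end up on opposite sides of a repelling fixed point.

*Step 1: a family of scalar maps.* For $z\ge0$ put

$$h_z(p)=p-\kappa(p+z)p^2=\frac{p(1+\alpha_1p)}{(1+\alpha_2p)^2},\qquad\alpha_1=\frac{1+c^2z}{(1+cz)^2},\quad\alpha_2=\frac c{1+cz}.$$

Since $2\alpha_1>\alpha_2$, the derivative $h_z'(p)=(1+(2\alpha_1-\alpha_2)p)/(1+\alpha_2p)^3$ is positive for $p\ge0$. Also $\kappa(0)<0<\kappa'(0)$. We may therefore fix small $\bar p,\bar z>0$ such that $\kappa$ is strictly increasing on $[0,\bar p+\bar z]$ and $h_{\bar z}$ is strictly convex on $[0,\bar p]$.

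For a parameter $\alpha$, put $q=\bar p-\alpha h_{\bar z}(\bar p)$ and $\psi_z=q+\alpha h_z$. Then $\psi_{\bar z}(\bar p)=\bar p$. At $\alpha=1/h'_{\bar z}(\bar p)$, strict convexity gives $\alpha<1$, $q>0$, and $\psi_{\bar z}(p)\ge p$ on $[0,\bar p]$. Since $h_0>h_{\bar z}$ on $(0,\bar p]$, we get $\psi_0(p)>p$ on $[0,\bar p]$. Increase $\alpha$ slightly. The strict inequalities persist, and now $\psi_{\bar z}'(\bar p)>1$.

Define $\tilde p_0=0$, $\tilde p_1=q/2$ and $\tilde p_{i+2}=\psi_0(\tilde p_i)$. This sequence is increasing, and $\psi_0$ has no fixed point in $[0,\bar p]$. So there is $\ell\ge2$ with $\tilde p_\ell\le\bar p<\tilde p_{\ell+1}$.

*Step 2: the plant.* In an orthonormal basis $e_1,e_2,v_1,\dots,v_\ell$, let

$$Ae_1=e_2,\quad Ae_2=\sqrt\alpha\,e_1,\quad Av_j=v_{j+1}\ (j<\ell),\quad Av_\ell=0,\quad b=e_1+v_1,$$

$$Q_0=\mathrm{diag}\big(q/2,\ q/2,\ \eta,\dots,\eta,\ \bar z-(\ell-1)\eta\big),$$

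with $\eta>0$ small. The matrix $A$ is stable. If $P$ is diagonal, the only off-diagonal entries of $H(P)$ couple $e_1$ and $v_1$. They disappear in $A^TH(P)A$, because $v_1^TA=0$. Hence every $P_i$ is diagonal. The entries $p_i=e_1^TP_ie_1$ and $z_i=v_1^TP_iv_1$ satisfy

$$p_0=0,\quad p_1=q/2,\quad p_{i+2}=\psi_{z_i}(p_i),\qquad z_i=\begin{cases}i\eta,&i<\ell,\\ \bar z,&i\ge\ell.\end{cases}\tag{15}$$

For $0\le z\le\bar z$ we have $\psi_z\le\psi_0$ on $[0,\bar p]$, so induction gives $p_\ell\le\tilde p_\ell\le\bar p$. By continuity, $p_{\ell+1}>\bar p$ when $\eta$ is small. From then on the increasing map $\psi_{\bar z}$ is applied, so $p_{\ell+2j}\le\bar p<p_{\ell+1+2j}$ for all $j\ge0$.

A limit of $p_i$ would have to equal $\bar p$. But $\psi_{\bar z}'(\bar p)>1$, so no orbit approaches $\bar p$ from above. ■

**Remark.** The limit is in general not optimal, but it is close when $\delta=\|I-\Gamma^{-1}\|$ is small. If $\delta<1$, then (11) holds and $F\Lambda F^T\ge(1-\delta^2)BB^T$. The comparison in Lemma 2 a), with $G=(1-\delta^2)BB^T$, gives $P^*\le P_\infty\le P^*/(1-\delta^2)$, where $P^*$ is the optimal cost matrix.

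### 4.2 Nonlinear systems

When $\Gamma\ne I$, a change in the actor alters the critic's target to first order. The linearized iteration therefore differentiates the critic, and on terms of degree $d$ this produces a factor of order $d$. The next two lemmas show that, inside the sector $[\frac12,1+\gamma]$, the contraction of the closed loop compensates for this factor for every $d$.

**Lemma 3.** Let $\Gamma$ lie in the sector $[\frac12,1+\gamma]$, let $\Sigma\ge0$, and put $Z=(I+\Gamma^T\Sigma)^{-1}\Delta^T$. Then for all $\tau\ge0$,

$$-Z-Z^T+Z^T\Sigma Z+\tau Z^T(I+\Sigma)Z\le\varphi(\tau)I .\tag{16}$$

*Proof:* The inverse exists by the argument of Lemma 1. Fix a vector $p$ and put

$$v=Zp,\qquad j=\Sigma v,\qquad r=p-j,\qquad e=\Delta^Tr,\qquad\nu=v^Tj\ge0 .$$

The definition of $Z$ says that $v+j=e$. Hence $j^Te=|j|^2+\nu$. Define

$$\Theta(\tau,\omega)=\omega|p|^2+2v^Tp-\nu-\tau(|v|^2+\nu).$$

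We must show that $\Theta(\tau,\varphi(\tau))\ge0$. Substituting $p=r+j$ and $v=e-j$ gives

$$\Theta=\big(\omega|r|^2+2e^Tr-\tau|e|^2\big)+2(\omega-1)j^Tr+(\omega+\tau)|j|^2+(1+\tau)\nu .\tag{17}$$

The sector condition implies $2e^Tr\ge-|r|^2$, so $\Theta(0,1)\ge0$.

Next take a point on the half-line $\omega=\gamma^2\tau-2\gamma$, $\omega\ge5/3$. There $\gamma\tau>2$. Put $w=\gamma r-e$. Condition (4) reads $(\gamma+\frac12)w^Tr\ge|w|^2$. The first bracket in (17) therefore satisfies

$$\omega|r|^2+2e^Tr-\tau|e|^2=2(\gamma\tau-1)w^Tr-\tau|w|^2\ \ge\ \frac{(\gamma-\frac12)\omega-\gamma}{\gamma^2(\gamma+\frac12)}\,|w|^2 .$$

Moreover $\gamma j^Tr=j^Tw+j^Te\ge j^Tw+|j|^2$. So the remaining terms of (17) are at least

$$\frac{2(\omega-1)}\gamma\,j^Tw+\frac{\omega(1+\gamma)^2}{\gamma^2}|j|^2\ \ge\ -\frac{(\omega-1)^2}{\omega(1+\gamma)^2}\,|w|^2 .$$

Since $7/4<\gamma<9/5$, we have $\gamma^2(\gamma+\frac12)<7.5<(1+\gamma)^2$. For $\omega\ge5/3$ we also have

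$$\omega\big((\gamma-\tfrac12)\omega-\gamma\big)-(\omega-1)^2\ \ge\ \tfrac14(\omega^2+\omega)-1>0 .$$

Thus $\Theta\ge0$ on the half-line.

The half-line starts at $(\tau_1,5/3)$, where $\tau_1=(5/3+2\gamma)/\gamma^2>4/3$. Since $\Theta$ is affine in $(\tau,\omega)$, it is also nonnegative on the segment from $(0,1)$ to $(\tau_1,5/3)$, whose slope is less than $1/2$. By (6), the graph of $\varphi$ lies on or above the segment and the half-line. Since $\Theta$ is nondecreasing in $\omega$, (16) follows. ■

For an $n\times n$ matrix $M$, let $M_l$ denote $M$ acting on the $l$-th factor of $(\mathbb R^n)^{\otimes d}$.

**Lemma 4.** Let $\Gamma$ lie in the sector $[\frac12,1+\gamma]$ and let $F$ be any real $n\times m$ matrix. Put $S=FF^T$, $\Sigma=F^TF$ and $E=-FZF^T$, with $Z$ as in Lemma 3. Then for every $d\ge1$,

$$\Big(I+\sum_{l=1}^dE_l\Big)^T\Big(I+\sum_{l=1}^dE_l\Big)\le(I+S)^{\otimes d}.\tag{18}$$

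*Proof:* Factor $E=-UV$, with $U=F(I+\Sigma)^{-1/2}$ and $V=(I+\Sigma)^{1/2}ZF^T$. Put

$$L=UU^T=S(I+S)^{-1},\qquad J=V^TV=FZ^T(I+\Sigma)ZF^T .$$

Let $Y_1=V\otimes U^T$ and $Y_2=U^T\otimes V$. Then

$$E^T\otimes E+E\otimes E^T=Y_1^TY_2+Y_2^TY_1\le Y_1^TY_1+Y_2^TY_2=J\otimes L+L\otimes J .$$

Apply this to each pair of distinct factors. The left side of (18) is then at most

$$I+\sum_l\Big[(E+E^T+E^TE)_l+J_l\,\tau_l\Big],\qquad\tau_l=\sum_{l'\ne l}L_{l'}\ge0 .$$

Multiplying (16) by $F$ on the left and $F^T$ on the right gives $E+E^T+E^TE+\tau J\le\varphi(\tau)S$ for every scalar $\tau\ge0$. The operator $\tau_l$ acts only on the factors other than $l$. Diagonalizing it shows that the $l$-th bracket is at most $S_l\,\varphi(\tau_l)$.

All remaining operators are functions of the commuting matrices $S_1,\dots,S_d$. For $s\ge0$ and $0\le t\le1$ we have $e^{ts/(1+s)}\le1+ts$. Therefore

$$\varphi(\tau_l)=\int_0^1\prod_{l'\ne l}e^{tL_{l'}}\,dt\le\int_0^1\prod_{l'\ne l}(I+tS_{l'})\,dt .$$

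Summing over $l$,

$$I+\sum_lS_l\,\varphi(\tau_l)\le I+\int_0^1\frac d{dt}\prod_l(I+tS_l)\,dt=(I+S)^{\otimes d}.\qquad■$$

**Theorem 2.** Consider plants that satisfy Assumption 1, with a given gain error $\Gamma$.

a) If $\Gamma$ lies in the sector $[\frac12,1+\gamma]$, then HDP converges locally, at a geometric rate, for every such plant. Near the origin, the limit $u_\infty$ exponentially stabilizes the true plant and $V_\infty$ is its cost (2).

b) If $\frac12(\Gamma+\Gamma^T)$ has an eigenvalue outside $[\frac12,1+\gamma]$, there is such a plant, with linear dynamics and a convex polynomial $Q$, for which HDP does not converge locally. If an eigenvalue exceeds $1+\gamma$, the plant can be chosen scalar and such that a Taylor coefficient of $V_i$ at $0$ grows exponentially.

Consequently, all gain errors in a sector $[a,b]$ give local convergence on all plants if and only if $\frac12\le a\le b\le1+\gamma$. A symmetric $\Gamma$ does so if and only if $\frac12I\le\Gamma\le(1+\gamma)I$.

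*Proof of a):* The sector condition implies (11). So all iterates are defined near $0$, and $P_i\to P_\infty$ by Theorem 1. Change state coordinates so that $P_\infty=I$. This does not alter $\Gamma$.

Let $A_c=A+BK_\infty$ and $S=FF^T$. Equations (9) and (10) give $K_\infty=-F^TA_c$ and $I=Q_0+A_c^T(I+S)A_c$. Hence there is $\theta\in(0,1)$ with

$$A_c^T(I+S)A_c\le\theta^2I .$$

*Step 1: the iteration as a smooth map.* Let $\mathbb B$ be the open unit ball of $\mathbb C^n$. Let $\mathcal X$ be the Banach space of bounded holomorphic functions $V$ on $\mathbb B$ with $V(0)=0$ and $\nabla V(0)=0$. Let $\mathcal U$ be the space of bounded holomorphic maps $u:\mathbb B\to\mathbb C^m$ with $u(0)=0$. Both carry the supremum norm.

The rescaled functions $\varepsilon^{-2}V_i(\varepsilon x)$ and $\varepsilon^{-1}u_i(\varepsilon x)$ satisfy (7) and (8) for the data

$$\varepsilon^{-1}f(\varepsilon x),\quad g(\varepsilon x),\quad\hat g(\varepsilon x),\quad\varepsilon^{-2}Q(\varepsilon x).$$

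These data depend analytically on $\varepsilon$, and at $\varepsilon=0$ they are $Ax$, $B$, $F$ and $x^TQ_0x$.

For $(\varepsilon,V,u)$ near $(0,x^Tx,K_\infty x)$, the closed loop maps $\mathbb B$ into $\frac{1+\theta}2\mathbb B$. On a slightly larger ball, Cauchy's estimates bound each derivative of $V$ by a multiple of $\|V\|$. Hence the left side of (7) and the right side of (8) are $C^1$ functions of $(\varepsilon,V,u)$, with values in $\mathcal U$ and $\mathcal X$.

At the base point, the derivative of (7) in $u$ is multiplication by the invertible matrix $2(I+F^TB)$. The implicit function theorem gives maps $u=\mathcal A_\varepsilon(V)$ and $V^+=\mathcal T_\varepsilon(V)$, jointly $C^1$ near $(0,x^Tx)$, with $\mathcal T_0(x^Tx)=x^Tx$. By local uniqueness in (7), they agree with the iteration of Section 3.1.

*Step 2: the derivative.* At $\varepsilon=0$, perturb $x^Tx$ by $W$, and write $y=A_cx$ and $\Sigma=F^TF$. By (7), the first order change of the actor is

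$$\delta u=-\tfrac12(I+\Sigma\Gamma)^{-1}F^T\nabla W(y).$$

The unperturbed actor is $u=-F^Ty$. By (8), the target changes by $W(y)+2(u+B^Ty)^T\delta u=W(y)+2y^TF\Delta\,\delta u$. So the derivative $T$ of $\mathcal T_0$ at $x^Tx$ is

$$(TW)(x)=W(y)+\nabla W(y)^TEy,\qquad y=A_cx,\tag{19}$$

with $E$ as in Lemma 4.

*Step 3: the spectral radius.* The operator $T$ preserves the degree of homogeneous polynomials. Write one of degree $d$ as $W_d(x)=w^Tx^{\otimes d}$, with $w$ a symmetric tensor. Then $TW_d$ has the symmetric tensor $M^Tw$, where $M=(I+\sum_lE_l)A_c^{\otimes d}$. By Lemma 4,

$$M^TM\le\big(A_c^T(I+S)A_c\big)^{\otimes d}\le\theta^{2d}I .$$

Now expand $W\in\mathcal X$ as $\sum_{d\ge2}W_d$. Averaging over the rotations $x\mapsto e^{it}x$ shows that $\|W_d\|\le\|W\|$. The squared Euclidean norm $|w|^2$ equals $\binom{n+d-1}{d}$ times the mean of $|W_d|^2$ on the unit sphere of $\mathbb C^n$, as one checks on monomials. Hence, for $j\ge1$,

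$$\|T^jW\|\le\sum_{d\ge2}\theta^{jd}\binom{n+d-1}d^{1/2}\|W\|\le\mathrm{const}\cdot\theta^{2j}\|W\| .$$

*Step 4: convergence from zero.* Fix $\vartheta\in(\theta^2,1)$. The norm $\|W\|_*=\sum_{j\ge0}\vartheta^{-j}\|T^jW\|$ is equivalent to the original one, and $\|T\|_*\le\vartheta$. The derivative of $\mathcal T_\varepsilon$ is continuous, and $\mathcal T_\varepsilon(x^Tx)\to x^Tx$ as $\varepsilon\to0$. So there is a closed $\|\cdot\|_*$-ball $\mathcal D$ about $x^Tx$ that $\mathcal T_\varepsilon$ maps contractively into itself for all small $\varepsilon$.

Choose $i_0$ such that $x^TP_{i_0}x$ is interior to $\mathcal D$. Then choose $\varepsilon>0$ so small that the iterates up to index $i_0$ are holomorphic on $\varepsilon\mathbb B$ and $\varepsilon^{-2}V_{i_0}(\varepsilon x)\in\mathcal D$. The later rescaled critics form an orbit of $\mathcal T_\varepsilon$, so they converge geometrically. Their images under $\mathcal A_\varepsilon$ do the same.

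The limiting closed loop fixes $0$ and maps $\varepsilon\mathbb B$ into $\frac{1+\theta}2\varepsilon\mathbb B$. By the Schwarz lemma, $|x_{k+1}|\le\frac{1+\theta}2|x_k|$. Summing the limit of (8) along a trajectory shows that $V_\infty$ is the cost of $u_\infty$. ■

*Proof of b):* An eigenvalue below $1/2$ is covered by Theorem 1 b). Otherwise, by Section 3.2, it is enough to treat a scalar gain error $c>1+\gamma$. Take

$$x_{k+1}=ax_k+cu_k,\qquad\hat g=1,\qquad Q(x)=qx^2+x^d,$$

with $d\ge4$ even. Then $V_i=p_ix^2+w_ix^d+O(x^{d+1})$. Comparing coefficients in (7) and (8) gives $p_0=w_0=0$ and

$$\begin{aligned}p_{i+1}&=q+\psi(p_i),&\psi(p)&=\frac{a^2p(1+p)}{(1+cp)^2},\\ w_{i+1}&=1+\mu(p_i)w_i,&\mu(p)&=\Big(\frac a{1+cp}\Big)^d\Big(1-\frac{d(c-1)p}{1+cp}\Big).\end{aligned}\tag{20}$$

Put $t=2+1/\gamma$, $s=t/d$ and $a=(1+cs)/\sqrt{1+s}>1$. Then $\psi(s)=s$. As $d\to\infty$,

$$\mu(s)\to e^{-t/2}\big(1-(c-1)t\big)<e^{-t/2}(1-\gamma t)=-1 .$$

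The derivative $\psi'(p)$ has the sign of $1+(2-c)p$. Fix $d$ so large that $\mu(s)<-1$ and $\psi$ is strictly increasing on $[0,2s]$. Since $\psi(p)/p$ is strictly decreasing, we have $\psi(p)>p$ on $(0,s)$ and $\psi(p)<p$ for $p>s$.

It remains to choose $q$ so that $w_i$ does not fall on the one bounded solution of its recursion. We make three preliminary choices.

- Choose $\zeta>0$ and a closed interval $\mathcal I\subset(0,2s)$, centered at $s$, on which $|\mu|\ge1+\zeta$. For small $q$, the map $q+\psi$ sends $\mathcal I$ into itself.
- Since $\mu(0)=a^d>1$, choose $\bar p\in(0,s)$ with $\mu\ge1$ on $[0,\bar p]$. Require also that the $\psi$-orbit of $\bar p$ avoids the single zero of $\mu$. This excludes only countably many values.
- The orbit of $\bar p$ tends to $s$. Choose $\ell$ such that its $\ell$-th point is interior to $\mathcal I$.

Given an integer $i_0\ge1$, take the least $q>0$ for which $\max_{i\le i_0}p_i=\bar p$. It exists by continuity. For $i<i_0$ we then have $p_{i+1}\ge p_i+q$ and $w_{i+1}\ge w_i+1$. Hence

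$$p_{i_0}=\bar p,\qquad q\le\bar p/i_0,\qquad w_{i_0}\ge i_0 .$$

Let $i_0\to\infty$. Then $q\to0$, and $p_{i_0},\dots,p_{i_0+\ell}$ tend to the corresponding points of the orbit of $\bar p$, at which $\mu\ne0$. So for large $i_0$ we have $p_{i_0+\ell}\in\mathcal I$ and $|w_{i_0+\ell}|>2/\zeta$. Fix such an $i_0$. For all $i\ge i_0+\ell$,

$$|w_{i+1}|\ge(1+\zeta)|w_i|-1\ge(1+\zeta/2)|w_i| .$$

Thus $w_i$ grows exponentially, which proves b).

The final claims follow because the sector $[a,b]$ contains $aI$ and $bI$, and is contained in $[\frac12,1+\gamma]$ whenever its endpoints are. ■

**Remark.** A rotation of two inputs through an angle $\phi$ satisfies (11) exactly when $|\phi|\le60^\circ$. It lies in the sector of Theorem 2 when $\cos\phi\ge(3+\gamma)/(3+2\gamma)$, which covers $|\phi|\le43^\circ$. For $\hat g=\beta g$, the exact ranges are $0<\beta\le2$ for linear plants and $1/(1+\gamma)\le\beta\le2$ for analytic plants, where $1/(1+\gamma)\approx0.3577$.

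## 5. Polynomial network approximation for value and action

We now fit both networks on a training set $\varepsilon\Omega$, where $\Omega\subset\mathbb R^n$ is compact with nonempty interior. Fix $N\ge2$. The critic activations $\phi(x)$ are all monomials of degrees $2$ to $N$. The actor activations $\sigma(x)$ are all monomials of degrees $1$ to $N-1$.

With $y=f(x)+g(x)\hat u_i(x)$ and $\hat V_0=0$, the rest point of the averaged actor tuning and the least squares critic update are

$$\int_{\varepsilon\Omega}\sigma(x)\big(2\hat u_i(x)+\hat g(x)^T\nabla\hat V_i(y)\big)^Tdx=0,\tag{21}$$

$$\int_{\varepsilon\Omega}\phi(x)\big(\hat V_{i+1}(x)-Q(x)-\hat u_i(x)^T\hat u_i(x)-\hat V_i(y)\big)dx=0.\tag{22}$$

Equation (21) may have several solutions. We take the one given by the implicit function theorem, which after rescaling is close to $K_ix$.

Let $c_N$ be the supremum of the numbers $c\ge1$ for which

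$$\frac{N(c-1)s}{1+cs}\le1+(1+s)^{N/2}\qquad\forall s>0 .\tag{23}$$

The left side is increasing in $c$. Solving for $c$ and minimizing over $s$ gives the following rounded values.

| $N$ | 2 | 4 | 6 | 8 | $N\to\infty$ |
|---|---|---|---|---|---|
| $c_N$ | $\infty$ | 9.86 | 5.85 | 4.73 | 2.7956 |

**Theorem 3.** Let Assumption 1 hold, and fix $N$ and $\Omega$.

a) Suppose that $\Gamma$ lies in the sector $[\frac12,1+\gamma]$, or that $\Gamma=cI$ with $\frac12\le c\le c_N$. Then for every plant and all sufficiently small $\varepsilon$, the iteration (21), (22) is defined for all $i$ and its weights converge geometrically. The limiting actor makes the origin locally exponentially stable.

b) If $c>c_N$, there is a scalar linear quadratic plant with gain error $c$ that has the following property. For every plant with this linear quadratic part and all sufficiently small $\varepsilon$, the rescaled iteration has exactly one fixed point near $P_\infty x^2$, and this fixed point is unstable.

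c) The sequence $c_N$ is nonincreasing and tends to $1+\gamma$.

*Proof:* Rescale as in Theorem 2. The training set becomes $\Omega$, and (21), (22) become smooth equations in $\varepsilon$ and finitely many weights.

At $\varepsilon=0$, a critic $x^TPx$ with $P\ge0$ gives the linear actor (9) and the critic (10), with no fitting error. There, the derivative of (21) in the actor weights is the tensor product of the Gram matrix of $\sigma$ and $2(I+F^TPB)$, which is invertible. So any fixed number of iterates exist for small $\varepsilon$, and tend to the linear quadratic iterates as $\varepsilon\to0$.

At the fixed point, the variations $\delta u$ and $TW$ of Step 2 above lie in the spans of $\sigma$ and $\phi$. The fitting therefore leaves them unchanged. The derivative of the fitted iteration at $\varepsilon=0$ is thus the restriction of (19) to degrees $2,\dots,N$.

a) If (18) holds for $d\le N$, this restriction has spectral radius at most $\theta^2$, and the contraction argument of Step 4 applies. The limiting actor is stabilizing because its linear part tends to $K_\infty$ as $\varepsilon\to0$. In the sector, (18) is Lemma 4.

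It remains to prove (18) for $\Gamma=cI$ with $1\le c\le c_N$. Here $E=-(c-1)S(I+cS)^{-1}$ commutes with $S$. Write the eigenvalues of $I+S$ as $e^t$, and put

$$z(t)=\frac{(c-1)(e^t-1)}{1+c(e^t-1)} .$$

Then (18) follows if $|1-\sum_lz(t_l)|\le e^{t/2}$ for all $t_1,\dots,t_d\ge0$, where $t=\sum_lt_l$.

The function $z$ is nonnegative and vanishes at $0$. It is concave, because $z'(t)=(c-1)e^t/(1-c+ce^t)^2$ is nonincreasing. Since $d\le N$, Jensen's inequality and (23) give

$$0\le\sum_lz(t_l)\le Nz(t/N)\le1+e^{t/2},$$

as required.

b) Choose $s$ violating (23). Take $F=1$, $B=c$, a small $Q_0=q\in(0,s)$, and $A=(1+cs)\lambda$, where $\lambda>0$ and $\lambda^2=(1-q/s)/(1+s)$. Then $s$ is a fixed point of $\mathcal R$, so $P_\infty=s$. The eigenvalue of (19) on $x^d$ is

$$\mu_d=\lambda^d\Big(1-\frac{d(c-1)s}{1+cs}\Big).\tag{24}$$

Every $\mu_d$ is less than $1$, so the fixed point persists and is locally unique for small $\varepsilon$. For small $q$ we have $\mu_N<-1$. This inequality also persists, so the fixed point is unstable.

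c) Condition (23) says that $Nz(t/N)\le1+e^{t/2}$ for all $t>0$. By concavity, $Nz(t/N)$ increases with $N$ to the limit $(c-1)t$. The inequality $(c-1)t\le1+e^{t/2}$ holds for all $t>0$ exactly when $c-1\le\gamma$. ■

## 6. Examples

Both examples are evaluated from the formulas above.

### 6.1 Unstable linear system example

Let $x_{k+1}=ax_k+cu_k$ with $a>1$, $c>0$, $Q=qx^2$ and $\hat g=1$. Suppose first that the model, with the correct $a$, is used in both updates. The result is the LQR gain $-ap/(1+p)$, where $p=q+a^2p/(1+p)$ and hence $1+p>a^2$. On the true plant, the closed loop pole is

$$a(1-c)+\frac{ca}{1+p}.$$

The second term is less than $c/a$. So for every $c\ne1$ the loop is unstable when $a$ is large.

By Theorem 1, HDP with measured next states converges to a stabilizing gain for every $a$ and every $c\ge1/2$. The margin comes from letting the critic observe the true plant.

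### 6.2 Nonlinear system example

Consider any analytic plant with

$$x_{k+1}=2.6\,x_k+O(x_k^2)+8u_k,\qquad\hat g=1,\qquad Q(x)=\tfrac{11}{720}x^2+O(x^3).$$

Then $P_\infty=1/4$, the closed loop pole is $\lambda=13/15$, and (24) gives $\mu_d=\lambda^d(1-7d/12)$.

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\mu_d$ | $-0.125$ | $-0.488$ | $-0.752$ | $-0.937$ | $-1.059$ |

On a small training set, a critic of degree at most five converges. With a critic of degree six, the degree used in the nonlinear example of (Al-Tamimi et al., 2009), the corresponding fixed point is unstable.

## 7. Conclusion

Two-network HDP does not need the exact input coupling in order to converge to a stabilizing controller. Under Assumption 1, it converges on all linear quadratic plants exactly when the gain error satisfies $\Gamma+\Gamma^T\ge I$. On analytic plants it converges locally throughout the sector $[\frac12,1+\gamma]$, and every sector with this property is contained in that one. For a scalar gain error and small training sets, the numbers $c_N$ show exactly how the upper margin shrinks as the critic degree grows.

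The nonlinear results are local, and the size of the neighborhood depends on the plant. For a nonsymmetric $\Gamma$ that lies outside the sector, but whose symmetric part has its eigenvalues in $[\frac12,1+\gamma]$, Theorem 2 does not decide convergence.
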